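\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}

\begin{document}

\title{A short proof of the Ji--Liu maximum principle for forward-backward
stochastic difference systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We give a short, self-contained proof of the maximum
principle of Ji and Liu for partially and fully coupled forward-backward
stochastic difference systems. As in their work, the horizon is finite, the
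control domains are convex, the coefficients are continuously differentiable
with bounded derivatives, and the fully coupled system is strongly monotone.
The state equation and the adjoint equation are written in terms of one bounded
linear operator and its adjoint. Their duality is then immediate, and one
scalar Taylor expansion gives the maximum principle for both systems. In the
fully coupled case the operator is skew-adjoint, and a single contraction lemma
solves both equations. The proof uses no variational equation, no product rule
and no continuation argument. It allows noise of any finite dimension.

\textbf{Keywords}: forward-backward stochastic difference equations; maximum
principle; monotone condition; skew-adjoint operator; Hammerstein equation

\section{Introduction}

The stochastic maximum principle expresses first-order optimality through an
adjoint equation; see Kushner \cite{k72}, Bismut \cite{b78} and Peng
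\cite{p90}. For forward-backward systems with convex control domain it goes
back to Peng \cite{p93} and, in the fully coupled case, to Wu \cite{w98}. In
discrete time, Lin and Zhang \cite{lz15} treated forward systems, and Ji and
Liu \cite{jl} treated the following two problems for forward-backward
stochastic difference equations (FBS$\Delta$Es). Here
$\Delta V_t=V_{t+1}-V_t$, the driving process $W$ is a martingale, and the
unknown martingale $N$ is strongly orthogonal to $W$.

\medskip
Problem 1 (partially coupled system): minimize
\begin{equation}\label{cost}
J(u)=\E\Big[\sum_{t=0}^{T-1}l(t,X_t,Y_t,Z_t,u_t)+h(X_T)\Big]
\end{equation}
subject to
\begin{equation}\label{pc}
\left\{
\begin{array}{rcl}
\Delta X_t&=&b(t,X_t,u_t)+\sigma(t,X_t,u_t)\Delta W_t,\\
\Delta Y_t&=&-f(t+1,X_{t+1},Y_{t+1},Z_{t+1},u_{t+1})+Z_t\Delta W_t+\Delta N_t,\\
X_0&=&x_0,\qquad Y_T=y_T.
\end{array}\right.
\end{equation}

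Problem 2 (fully coupled system): minimize (\ref{cost}) subject to
\begin{equation}\label{fc}
\left\{
\begin{array}{rcl}
\Delta X_t&=&b(t,X_t,Y_t,Z_t,u_t)+\sigma(t,X_t,Y_t,Z_t,u_t)\Delta W_t,\\
\Delta Y_t&=&-f(t+1,X_{t+1},Y_{t+1},Z_{t+1},u_{t+1})+Z_t\Delta W_t+\Delta N_t,\\
X_0&=&x_0,\qquad Y_T=y_T.
\end{array}\right.
\end{equation}

Theorems 3.5 and 4.3 of \cite{jl} give the maximum principle for these problems
when the control domains are convex and the coefficients are $C^1$ with bounded
derivatives. For Problem 2 they also require a strong monotone condition and
scalar noise. The proofs linearize the state equation, control the
linearization in six lemmas, and derive a duality relation from a discrete
product rule, separately for each problem. The solvability of (\ref{fc}) is
quoted from other work; see \cite{jl2}, which uses the continuation method of
\cite{hp95,pw99}.

The closest later work is that of Niu, Moon and Meng \cite{nmm}. For a
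differently formulated FBS$\Delta$E, under domination-monotonicity conditions,
they already avoid linearizing the state by expanding the Hamiltonian directly.
They take solvability and the stability estimate from \cite{nmlt}, where
existence is again proved by continuation. Chen and Zhang \cite{cz} study a
discounted infinite-horizon analogue of Problem 2. They solve it by a
contraction when the discount rate is large enough, and obtain the maximum
principle from variational equations.

In this paper both theorems of Ji and Liu are proved in full, together with the
solvability of the state and adjoint equations. The proof rests on one
observation: solving the backward equation is the Hilbert space adjoint of
forward summation. The state equation and the adjoint equation therefore take
the forms
\[
\lambda=c+SA(\lambda,u)\qquad\text{and}\qquad \pi=S^{\ast}\Gamma(\pi),
\]
where $S$ is bounded and linear, $A$ collects the coefficients, and $\Gamma$ is
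the gradient of the total Hamiltonian in the state variables. The duality
relation becomes the definition of $S^{\ast}$. In Problem 1 both equations are
triangular. In Problem 2 we have $S^{\ast}=-S$, which gives the stability
estimate in one line and replaces continuation by one application of Banach's
fixed point theorem, on any finite horizon. No result on stochastic difference
equations is quoted.

The individual devices have precedents. Differentiating a cost from the adjoint
equation and Lipschitz continuity of the state alone is done by Ito, Kunisch
and Peichl \cite{ikp} in shape optimization, and the direct expansion of the
Hamiltonian for FBS$\Delta$Es is in \cite{nmm}. Backward processes appear as
Riesz representatives in \cite{lz15} and, in continuous time, in Keyworth
\cite{key}, who then proves existence by continuation. Meynard \cite{mey}
recasts monotone forward-backward equations as monotone problems in Hilbert
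space for numerical purposes. Lemma \ref{contraction} belongs to the classical
theory of monotone Hammerstein equations (see \cite{hess}), and its proof
combines Zarantonello's contraction \cite{zar} with a resolvent, as in operator
splitting \cite{lm79}. Our contribution is the reduction of the whole argument
to the pair $S$, $S^{\ast}$.

Section 2 states the assumptions and derives the operator form of the systems.
Section 3 expands the cost and settles Problem 1. Section 4 adds the
contraction needed for Problem 2.

\section{Preliminaries and model formulation}

Fix an integer $T\geq1$ and a probability space with a complete filtration
$\{\F_t\}_{0\leq t\leq T}$. A star denotes a transpose or an adjoint. Vectors
and matrices carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and
norm $|\cdot|$. We write $\mathcal{M}^2(i,j;V)$ for the Hilbert space of
adapted square integrable $V$-valued processes $(a_t)_{i\leq t\leq j}$, with
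inner product $\ip{a}{a'}=\E\sum_t\langle a_t,a'_t\rangle$ and norm
$\|\cdot\|$. The same symbols are used on products of such spaces.

Let $W$ be a square integrable $\R^d$-valued martingale with
$\E[\Delta W_t(\Delta W_t)^{\ast}|\F_t]=I_d$. This covers the setting of
\cite{jl}, where $W$ has normalized independent increments and generates the
filtration. The vector $w_t=(1,(\Delta W_t)^{\ast})^{\ast}$ satisfies
\begin{equation}\label{w}
\E[w_tw_t^{\ast}|\F_t]=I_{1+d}.
\end{equation}
All solutions are required to be adapted and square integrable. The condition
that $N$ is a martingale strongly orthogonal to $W$ reads
\begin{equation}\label{orth}
\E[\Delta N_t\,w_t^{\ast}|\F_t]=0,\qquad 0\leq t<T,
\end{equation}
and such martingales are normalized by $N_0=0$.

The processes $X,Y,Z$ take values in $\R^m,\R^n,\R^{n\times d}$, and
$b,\sigma,f$ take values in $\R^m,\R^{m\times d},\R^n$. The functions $l,h$ are
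real. All coefficients may be random. The data are $x_0\in\R^m$ and
$y_T\in L^2(\F_T;\R^n)$. By convention $b,\sigma,l$ vanish at $t=T$, $f$
vanishes at $t=0$, and $Z_T=0$. Given nonempty convex sets
$U_0,\dots,U_T\subset\R^r$, the admissible controls form the set
\[
\mathcal{U}=\{u\in\mathcal{M}^2(0,T;\R^r):u_t\in U_t\text{ a.s. for every }t\}.
\]
The value $u_T$ enters only through $f(T,\cdot)$. If there is no control at
time $T$, take $U_T=\{0\}$. The hypotheses of \cite{jl} are used in the
following form.

\begin{assumption}\label{smooth}
For fixed arguments, $b,\sigma,f,l$ at time $t$ are $\F_t$-measurable, and $h$
is $\F_T$-measurable. Their values at the origin are square integrable. Almost
surely they are continuously differentiable in $(x,y,z,u)$, with derivatives
bounded by a deterministic constant. The function $f(T,\cdot)$ does not depend
on $z$.
\end{assumption}

\begin{assumption}[Problem 2 only]\label{mono}
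We have $m=n$, and there is $\alpha>0$ with the following property. For
$u\in\mathcal{U}$, let $\delta$ denote the difference between values at two
arbitrary points $(t,x,y,z,u_t)$ and $(t,x',y',z',u_t)$. Then, almost surely,
\[
-\langle\delta f,\delta x\rangle+\langle\delta b,\delta y\rangle
+\langle\delta\sigma,\delta z\rangle
\leq-\alpha\big(|\delta x|^2+|\delta y|^2+|\delta z|^2\big).
\]
At $t=0$ this is required only for $\delta x=0$, and at $t=T$ only for
$\delta y=0$, $\delta z=0$.
\end{assumption}

For any dimension $j$, put $\mathcal{X}^j=\mathcal{M}^2(1,T;\R^j)$ and
$\mathcal{Y}^j=\mathcal{M}^2(0,T-1;\R^{j\times(1+d)})$. A pair such as
$(Y_t,Z_t)$ or $(b,\sigma)$ is read as one matrix with $1+d$ columns, so that
$(b,\sigma)w_t=b+\sigma\Delta W_t$. Define the summation operator
\[
K:\mathcal{Y}^j\to\mathcal{X}^j,\qquad (K\theta)_t=\sum_{s<t}\theta_sw_s .
\]
For $\eta\in L^2(\F_T;\R^j)$, let $\eta\one_T\in\mathcal{X}^j$ be the process
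equal to $\eta$ at time $T$ and to zero before.

\begin{lemma}\label{K}
The operator $K$ is bounded, and
\begin{equation}\label{Kstar}
(K^{\ast}g)_t=\E\Big[\sum_{s>t}g_s\,w_t^{\ast}\,\Big|\,\F_t\Big],
\qquad g\in\mathcal{X}^j.
\end{equation}
A pair $(Y,Z)\in\mathcal{Y}^j$, extended by $Y_T=\eta$, satisfies
\begin{equation}\label{bsde}
\Delta Y_t=-g_{t+1}+Z_t\Delta W_t+\Delta N_t,\qquad 0\leq t<T,
\end{equation}
for some $N$ obeying (\ref{orth}) if and only if
$(Y,Z)=K^{\ast}(g+\eta\one_T)$. In that case $N$ is unique.
\end{lemma}

\begin{proof}
By (\ref{w}), $\E|\theta_sw_s|^2=\E|\theta_s|^2$, so $K$ is bounded. Formula
(\ref{Kstar}) follows from
\[
\ip{K\theta}{g}=\E\sum_{t<s}\langle\theta_tw_t,g_s\rangle
=\E\sum_t\Big\langle\theta_t,\sum_{s>t}g_sw_t^{\ast}\Big\rangle .
\]
Equation (\ref{bsde}) says that $\Delta N_t=Y_{t+1}+g_{t+1}-(Y_t,Z_t)w_t$,
which defines an adapted square integrable $N$. By (\ref{w}), this $N$ obeys
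(\ref{orth}) exactly when
\[
(Y_t,Z_t)=\E[(Y_{t+1}+g_{t+1})w_t^{\ast}|\F_t],\qquad 0\leq t<T.
\]
This backward recursion has at most one solution. For
$(Y,Z)=K^{\ast}(g+\eta\one_T)$, the first column of (\ref{Kstar}) and
$Y_T=\eta$ give $Y_{t+1}+g_{t+1}=\E[\eta+\sum_{s>t}g_s|\F_{t+1}]$. So this pair
solves the recursion, by the tower property.
\end{proof}

Let $\mathcal{E}=\mathcal{X}^m\times\mathcal{Y}^n$ and
$\mathcal{D}=\mathcal{X}^n\times\mathcal{Y}^m$. Every
$\lambda=(X,(Y,Z))\in\mathcal{E}$ is extended by the fixed values $X_0=x_0$ and
$Y_T=y_T$. Evaluating the coefficients at $(t,X_t,Y_t,Z_t,u_t)$ defines
\[
A(\lambda,u)=\big(-f,(b,\sigma)\big)\in\mathcal{D}.
\]
Under Assumption \ref{smooth}, $A$ is Lipschitz on
$\mathcal{E}\times\mathcal{M}^2(0,T;\R^r)$, with a constant that we call
$\kappa$. The operator $S:\mathcal{D}\to\mathcal{E}$ and its adjoint are given
by
\begin{equation}\label{S}
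S(g,\theta)=(K\theta,-K^{\ast}g),\qquad S^{\ast}(g,\theta)=(-K\theta,K^{\ast}g).
\end{equation}
By Lemma \ref{K}, each of (\ref{pc}) and (\ref{fc}) amounts to
$X=x_0+K(b,\sigma)$ and $(Y,Z)=K^{\ast}(f+y_T\one_T)$, that is, to
\begin{equation}\label{state}
\lambda=c+SA(\lambda,u),\qquad c=\big(x_0,K^{\ast}(y_T\one_T)\big).
\end{equation}

\section{Maximum principle for the partially coupled system}

\begin{lemma}\label{pcwell}
In Problem 1, under Assumption \ref{smooth}, equation (\ref{state}) has a
unique solution $\lambda^u$ for each $u\in\mathcal{U}$, and there is a constant
$C$ such that
\begin{equation}\label{lip}
\|\lambda^u-\lambda^{u'}\|\leq C\|u-u'\|,\qquad u,u'\in\mathcal{U}.
\end{equation}
\end{lemma}

\begin{proof}
List the unknowns as $X_1,\dots,X_T,(Y_{T-1},Z_{T-1}),\dots,(Y_0,Z_0)$. The
operator $K$ uses only strictly earlier times, $K^{\ast}$ uses only strictly
later times, and $b,\sigma$ do not contain $(y,z)$. Hence (\ref{state}) gives
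each unknown as an $L^2$-Lipschitz function of $u$ and of the unknowns before
it. Both claims follow by induction along this finite list.
\end{proof}

The next definitions and Lemma \ref{expansion} apply to both problems. The
Hamiltonian is
\[
H(t,u,x,y,z,p,q,k)=\langle b,p\rangle+\langle\sigma,q\rangle-\langle f,k\rangle-l,
\]
with coefficients evaluated at $(t,x,y,z,u)$. At $t=T$ it does not contain
$z$, $p$ or $q$. Fix $\bar u\in\mathcal{U}$ with state
$\bar\lambda=(\bar X,(\bar Y,\bar Z))$. For $\mu=x,y,z,u$, let $H_\mu(t)$ be
the gradient in $\mu$ at
$(t,\bar u_t,\bar X_t,\bar Y_t,\bar Z_t,p_t,q_t,k_t)$. In this notation both
adjoint equations of \cite{jl} read
\begin{equation}\label{adj}
\left\{
\begin{array}{rcl}
\Delta p_t&=&-H_x(t+1)+q_t\Delta W_t+\Delta Q_t,\\
\Delta k_t&=&-H_y(t)-H_z(t)\Delta W_t,\\
p_T&=&-h_x(\bar X_T),\qquad k_0=0,
\end{array}\right.
\end{equation}
where $Q$ is a martingale strongly orthogonal to $W$. For
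$\pi=(k,(p,q))\in\mathcal{D}$ put
\[
\Gamma(\pi)=\big(H_x-h_x(\bar X_T)\one_T,\ (H_y,H_z)\big)\in\mathcal{E}.
\]
The map $\Gamma$ is affine, and it is Lipschitz because the derivatives of the
coefficients are bounded. By Lemma \ref{K} and (\ref{S}), system (\ref{adj}) is
equivalent to
\begin{equation}\label{costate}
\pi=S^{\ast}\Gamma(\pi).
\end{equation}

\begin{lemma}\label{expansion}
In either problem, let Assumption \ref{smooth} hold. Suppose that
(\ref{state}) has a unique solution $\lambda^u$ for each $u\in\mathcal{U}$,
that (\ref{lip}) holds, and that $\pi$ solves (\ref{costate}). Then, as
$\|u-\bar u\|\to0$ with $u\in\mathcal{U}$,
\begin{equation}\label{grad}
J(u)-J(\bar u)=-\ip{H_u}{u-\bar u}+o(\|u-\bar u\|).
\end{equation}
\end{lemma}

\begin{proof}
Put $a=(\lambda^u,u)$ and $\bar a=(\bar\lambda,\bar u)$. By (\ref{costate}) and
(\ref{state}),
\begin{equation}\label{dual}
\ip{\pi}{A(a)-A(\bar a)}=\ip{\Gamma(\pi)}{S(A(a)-A(\bar a))}
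=\ip{\Gamma(\pi)}{\lambda^u-\bar\lambda}.
\end{equation}
Keeping $\pi$ fixed, consider the total Hamiltonian
\[
\psi(\lambda,u)=\sum_{t=0}^{T}H(t,u_t,X_t,Y_t,Z_t,p_t,q_t,k_t)-h(X_T).
\]
The definition of $H$ gives $J(u)=\ip{\pi}{A(a)}-\E\psi(a)$. Hence
(\ref{dual}) yields the exact identity
\begin{equation}\label{exact}
J(u)-J(\bar u)=\ip{\Gamma(\pi)}{\lambda^u-\bar\lambda}-\E[\psi(a)-\psi(\bar a)].
\end{equation}
For almost every $\omega$, $\psi$ is a $C^1$ function of finitely many real
variables, with $\nabla\psi(\bar a)=(\Gamma(\pi),H_u)$. So (\ref{exact}), the
fundamental theorem of calculus and the Cauchy--Schwarz inequality give
\begin{align*}
&\big|J(u)-J(\bar u)+\ip{H_u}{u-\bar u}\big|\\
&\qquad=\big|\E[\psi(a)-\psi(\bar a)-\langle\nabla\psi(\bar a),a-\bar a\rangle]\big|\\
&\qquad\leq\|a-\bar a\|\,\Big(\E\int_0^1
|\nabla\psi(\bar a+\tau(a-\bar a))-\nabla\psi(\bar a)|^2\,d\tau\Big)^{1/2}.
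\end{align*}
The first factor is $O(\|u-\bar u\|)$ by (\ref{lip}). The second tends to zero.
Indeed, every sequence converging to $\bar a$ in $L^2$ has an almost surely
convergent subsequence. Dominated convergence applies along it, because
$\sup|\nabla\psi|$ is at most a constant times $1+|\pi|\in L^2$.
\end{proof}

\begin{theorem}\label{thm1}
Let Assumption \ref{smooth} hold, and let $\bar u$ be optimal for Problem 1.
Then (\ref{adj}) has a unique solution, and for every $t\in\{0,\dots,T\}$ and
$v\in U_t$,
\begin{equation}\label{mp}
\big\langle H_u(t,\bar u_t,\bar X_t,\bar Y_t,\bar Z_t,p_t,q_t,k_t),\,
v-\bar u_t\big\rangle\leq0\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
In Problem 1, $H_y$ and $H_z$ do not contain $(p,q)$. Thus, as in Lemma
\ref{pcwell}, equation (\ref{costate}) determines
$k_1,\dots,k_T,(p_{T-1},q_{T-1}),\dots,(p_0,q_0)$ in turn. Lemmas \ref{pcwell}
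and \ref{expansion} now give (\ref{grad}).

Let $B=\{\langle H_u(t),v-\bar u_t\rangle>0\}\in\F_t$. For
$0<\varepsilon\leq1$, let $u^\varepsilon$ equal
$\bar u_t+\varepsilon\one_B(v-\bar u_t)$ at time $t$ and $\bar u$ at all other
times. Convexity of $U_t$ gives $u^\varepsilon\in\mathcal{U}$. By optimality
and (\ref{grad}),
\[
0\leq J(u^\varepsilon)-J(\bar u)
=-\varepsilon\,\E\big[\one_B\langle H_u(t),v-\bar u_t\rangle\big]+o(\varepsilon).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $B$
is a null set.
\end{proof}

\begin{remark}
Identity (\ref{dual}) takes the place of the product rule computations in
\cite{jl}. It holds for the true increment of the state, so there is no
linearized state to construct or estimate. The evaluation of $f$ at time $t+1$,
which Ji and Liu emphasize, is what makes the solution operator of
(\ref{bsde}) exactly $K^{\ast}$.
\end{remark}

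\section{Maximum principle for the fully coupled system}

For Problem 2 it remains to check the hypotheses of Lemma \ref{expansion}.

\begin{lemma}\label{contraction}
Let $S$ be a bounded linear operator on a real Hilbert space, with
$S^{\ast}=-S$. Let $F$ be a Lipschitz map of that space into itself such that,
for some $\alpha>0$ and all $a,a'$,
\[
\ip{F(a)-F(a')}{a-a'}\leq-\alpha\|a-a'\|^2 .
\]
Then for every $c$ the equation $a=c+SF(a)$ has exactly one solution.
\end{lemma}

\begin{proof}
Take a Lipschitz constant $L>\alpha$ for $F$ and put $\rho=\alpha/L^2$. The map
$I+\rho F$ is a strict contraction, since
\[
\|a-a'+\rho(F(a)-F(a'))\|^2\leq(1-2\rho\alpha+\rho^2L^2)\|a-a'\|^2
=\Big(1-\frac{\alpha^2}{L^2}\Big)\|a-a'\|^2 .
\]
From $\ip{Sa}{a}=0$ we get $\|(\rho I\pm S)a\|^2=\rho^2\|a\|^2+\|Sa\|^2$. Thus
$\rho I+S$ and its adjoint are bounded below, so $\rho I+S$ has a bounded
inverse $R$. The same identity gives $\|SR\|\leq1$, and $R$ commutes with $S$.
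Multiplying the equation by $\rho$, adding $Sa$ to both sides and applying $R$
puts it in the equivalent form
\[
a=\rho Rc+SR\big(a+\rho F(a)\big).
\]
The right side is a strict contraction in $a$, and Banach's theorem applies.
\end{proof}

\begin{lemma}\label{fcwell}
In Problem 2, under Assumptions \ref{smooth} and \ref{mono}, equation
(\ref{state}) has a unique solution for each $u\in\mathcal{U}$, estimate
(\ref{lip}) holds with $C=\kappa/\alpha$, and (\ref{costate}) has a unique
solution for each $\bar u\in\mathcal{U}$.
\end{lemma}

\begin{proof}
Since $m=n$, we have $\mathcal{D}=\mathcal{E}$, and (\ref{S}) shows that
$S^{\ast}=-S$. Sum the inequality of Assumption \ref{mono} over $t$ and take
expectations. Its restricted forms at $t=0$ and $t=T$ suffice, because $X_0$,
$Y_T$ and $Z_T$ are fixed. We obtain
\begin{equation}\label{monoA}
\ip{A(\lambda,u)-A(\lambda',u)}{\lambda-\lambda'}\leq-\alpha\|\lambda-\lambda'\|^2,
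\qquad\lambda,\lambda'\in\mathcal{E},\ u\in\mathcal{U}.
\end{equation}
Lemma \ref{contraction} with $F=A(\cdot,u)$ gives the unique state $\lambda^u$.

The difference $e=\lambda^u-\lambda^{u'}$ is the image under $S$ of
$A(\lambda^u,u)-A(\lambda^{u'},u')$, and is therefore orthogonal to that
vector. Hence
\begin{align*}
\alpha\|e\|^2&\leq\ip{A(\lambda^{u'},u)-A(\lambda^u,u)}{e}\\
&=\ip{A(\lambda^{u'},u)-A(\lambda^{u'},u')}{e}\leq\kappa\|u-u'\|\,\|e\|,
\end{align*}
which proves (\ref{lip}).

Finally, let $A_\lambda$ be the bounded random Jacobian matrix of $A$ in
$\lambda$ at $(\bar\lambda,\bar u)$. The definition of $H$ gives
$\Gamma(\pi+e)-\Gamma(\pi)=A_\lambda^{\ast}e$ for all $\pi,e\in\mathcal{E}$. By
dominated convergence and (\ref{monoA}),
\[
\ip{A_\lambda^{\ast}e}{e}=\ip{A_\lambda e}{e}
=\lim_{\varepsilon\downarrow0}\frac1\varepsilon
\ip{A(\bar\lambda+\varepsilon e,\bar u)-A(\bar\lambda,\bar u)}{e}
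\leq-\alpha\|e\|^2 .
\]
So Lemma \ref{contraction}, with $S^{\ast},\Gamma,0$ in place of $S,F,c$, gives
the unique solution of (\ref{costate}).
\end{proof}

\begin{theorem}\label{thm2}
Let Assumptions \ref{smooth} and \ref{mono} hold, with any $d\geq1$, and let
$\bar u$ be optimal for Problem 2. Then (\ref{adj}) has a unique solution, and
for every $t\in\{0,\dots,T\}$ and $v\in U_t$,
\[
\big\langle H_u(t,\bar u_t,\bar X_t,\bar Y_t,\bar Z_t,p_t,q_t,k_t),\,
v-\bar u_t\big\rangle\leq0\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Lemma \ref{fcwell} gives the unique adjoint solution and the remaining
hypotheses of Lemma \ref{expansion}, so (\ref{grad}) holds. The second
paragraph of the proof of Theorem \ref{thm1} uses only (\ref{grad}), optimality
and convexity of $U_t$, and so applies unchanged.
\end{proof}

Theorem \ref{thm1} contains \cite[Theorem 3.5]{jl}, and the case $d=1$ of
Theorem \ref{thm2} contains \cite[Theorem 4.3]{jl}.

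\end{document}
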